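# THE WORST-CASE TOTAL VARIATION FACTOR OF SOFT EVIDENTIAL UPDATE IN BAYESIAN NETWORKS

Claude

*Autonomous unpublished manuscript*

This paper asks how far the update of a Bayesian network (BN) by the iterative proportional fitting procedure (IPFP) can be from the smallest change, in total variation, that satisfies given soft evidences. Peng, Zhang and Pan stated that the two coincide. We consider positive networks whose junction tree tables have at most $k$ entries, and consistent evidences that lie within cliques and impose $d$ independent constraints. We prove that the worst ratio of the two changes lies between $(c_1\min(k,d))^{d/2}$ and $(c_2\min(k,d))^{d/2}$, for absolute constants $c_1,c_2>0$. The lower bound uses tree-shaped networks in which IPFP moves almost all of the probability mass. For binary networks with $m$ single-variable evidences, the ratio is at most $4m^2$ at treewidth one and can be exponential in $m$ at treewidth two.

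*Keywords*: Bayesian networks; soft evidence; iterative proportional fitting; total variation; junction tree.

## 1. Introduction

A *soft evidence* prescribes the distribution of some variables of a BN. Several such evidences are usually absorbed by IPFP, which can be run on a junction tree (JT) [13] or around any inference engine, as in the BN-IPFP algorithms of Peng, Zhang and Pan [9]. The result satisfies the evidences and is closest to the prior in I-divergence. Theorem 5 of Ref. 9 asserts that it is also closest in total variation. This would be a useful guarantee, since total variation measures the largest change in the probability of any event. The assertion is false as stated. We determine the factor by which it must be weakened, and how that factor depends on the network.

The closest earlier work is in Refs. 5, 9 and 11. Diaconis and Zabell [5] showed that Jeffrey's rule minimizes total variation for one evidence, and observed that the two criteria can disagree for two. Straszak and Vishnoi [11] proved a square-root stability bound for I-projections, with constants that depend on the smallest prior probability. They also used the ill-conditioned matrices of Alon and Vu [1], which extend a construction of Håstad [7], to bound the size of dual solutions from below. Other work treats the stability of IPFP with constants depending on the prior [4], and its instability under changes of the prior [8].

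For bounds that hold for all priors, the available tool is the determinant formula for weighted least squares [2, 10, 12]. Together with Hadamard's inequality it leads to a factor $(O(d))^{d/2}$, whatever the network. We know of no earlier lower or upper bound on this factor in terms of the JT.

We obtain three results, all for positive networks and consistent evidences that lie within cliques. Here $k$ bounds the size of a JT table and $d$ is the number of independent constraints.

1. We construct tree-shaped BNs, with evidences on $d$ binary leaves, for which the factor is $(\Omega(\min(k,d)))^{d/2}$.
2. We prove that the factor is always $(O(\min(k,d)))^{d/2}$, regardless of the number of hidden variables and of the conditional probability tables (CPTs). Thus the worst-case factor per constraint is $\Theta(\sqrt{\min(k,d)})$.
3. For binary networks with single-variable evidences, we show that the worst case changes from polynomial to exponential between treewidth one and treewidth two.

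Section 2 defines the factor. Section 3 gives the constructions, Sec. 4 gives the upper bounds, and Sec. 5 concludes. Theorems 1 and 2 are quoted from the literature. Proofs of the new results are collected in the Appendix.

## 2. Preliminaries

All variables have finitely many states. We write $X$ for the set of variables and $x$ for an instantiation of it. A distribution $P$ is *positive* if $P(x)>0$ for all $x$. It *dominates* $Q$ if $P(x)=0$ implies $Q(x)=0$.

### 2.1. *Soft evidences and IPFP*

Given soft evidences $\mathbf R=(R(Y^1),\dots,R(Y^m))$ with $Y^j\subseteq X$, let $\mathbf S$ be the set of distributions $Q$ with $Q(Y^j)=R(Y^j)$ for all $j$. We always assume that the evidences are *consistent*, that is, $\mathbf S\neq\varnothing$.

**Definition 1.** The *I-divergence* and the *total variation* are
$$I(Q\|P)=\sum_x Q(x)\ln\frac{Q(x)}{P(x)},\qquad \delta(P,Q)=\sum_x|P(x)-Q(x)|.$$

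With this normalization $\delta\le2$. IPFP starts from $P$ and cycles through the evidences, replacing the current $Q(x)$ by $Q(x)R(y^j)/Q(y^j)$.

**Theorem 1** [3]. *If $P$ dominates some member of $\mathbf S$, then IPFP converges to the unique minimizer $Q^*$ of $I(Q\|P)$ over $\mathbf S$, called the I-projection of $P$.*

### 2.2. *The approximation factor*

A *JT of size $k$* is a tree whose nodes, called cliques, are sets of variables with at most $k$ instantiations each. Every variable lies together with its parents in some clique, and the cliques containing a given variable form a subtree. We also require each $Y^j$ to lie in a clique, which is automatic for single-variable evidences.

The *separator* $S_e$ of an edge $e$ is the intersection of its two cliques. For any distribution that is a product of functions of cliques, the two sides of $e$ are independent given $S_e$. We call this the Markov property.

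Let $d+1$ be the dimension of the space of functions $\sum_j g_j(y^j)$. Choose a basis $F_0=1,F_1,\dots,F_d$ in which $F_1,\dots,F_d$ are indicators of events $Y^j=y^j$. If $r_i$ is the probability prescribed for the $i$th event, then
$$\mathbf S=\{Q: E_QF_i=r_i,\ i=1,\dots,d\}.$$
We call $d$ the *dimension* of the evidences. For evidences on $m$ distinct binary variables, $d=m$.

**Definition 2.** Let $\delta_{\min}=\min_{T\in\mathbf S}\delta(P,T)$. For $P\notin\mathbf S$, the *approximation factor* is $\delta(P,Q^*)/\delta_{\min}$. Its supremum over positive BNs and evidences of dimension $d$ that admit a JT of size $k$ is denoted by $\rho(d,k)$.

Theorem 5 of Ref. 9 amounts to the claim that $\rho=1$. The argument there shows that $Q^*$ is optimal among distributions with the same *joint* marginal as $Q^*$ on $Y^1\cup\dots\cup Y^m$. That set is in general smaller than $\mathbf S$.

**Example 1** (after Ref. 5). Let $P$ be uniform on two binary variables, and prescribe the marginal $(1/3,2/3)$ for both. Then $Q^*=(1,2,2,4)/9$ is at distance $7/18$ from $P$. The distribution $T=(1,3,3,5)/12$ also satisfies the evidences and is at distance $6/18$.

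## 3. Lower Bounds

### 3.1. *Networks of treewidth two*

**Example 2.** Consider a circuit that adds a bit $C_0$ to an $\ell$-bit number. The inputs $A_0,\dots,A_{\ell-1}$ are independent fair bits. Independently of them, $C_0=1$ with probability $1/4$. The outputs and carries are
$$B_i=A_i\oplus C_i,\qquad C_{i+1}=A_i\wedge\neg B_i .$$
The cliques $\{C_i,A_i,B_i\}$ and $\{A_i,B_i,C_{i+1}\}$, arranged in a path, form a JT of size 8. Summing the identities $A_i+C_i=B_i+2C_{i+1}$ with weights $2^i$ gives
$$C_0=\sum_{i<\ell}2^i(B_i-A_i)+2^\ell C_\ell. \tag{1}$$

We give $2\ell+1$ evidences. The first $2\ell$ say that every $A_i$ and $B_i$ is fair, as it already is under the prior. The last raises the probability of $C_\ell=1$ from $\frac14 2^{-\ell}$ to $\frac34 2^{-\ell}$.

The same circuit with $C_0=1$ having probability $3/4$ satisfies the evidences. Taking expectations in (1), *every* member of $\mathbf S$ dominated by the prior gives $C_0=1$ probability $3/4$. All these members, including $Q^*$, are therefore at distance at least 1 from the prior. Yet switching $C_\ell$ from 0 to 1 on a mass of $2^{-\ell-1}$ satisfies the evidences at distance $2^{-\ell}$.

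Jeffrey's rule applied to the last evidence alone also moves the prior by $2^{-\ell}$. So evidences that merely confirm the prior multiply the change by at least $2^\ell$. The effect survives when the CPTs are made positive.

**Theorem 3.** *Over positive binary BNs of treewidth at most two with $m$ single-variable evidences, the supremum of the approximation factor is at least $2^{\lfloor(m-1)/2\rfloor}$.*

### 3.2. *Larger tables*

For larger $k$ we replace each stage of the adder by an ill-conditioned block.

**Theorem 2** [1]. *There is a constant $c_0\in(0,1]$ such that, for every $n\ge1$, some invertible $n\times n$ matrix with entries in $\{0,1\}$ has an entry of absolute value at least $(c_0n)^{n/2}$ in its inverse.*

The bound in Ref. 1 is $n^{n/2}2^{-(2+o(1))n}$, and small $n$ are absorbed into $c_0$. Gluing such matrices so that their large entries multiply is also an idea of Ref. 1. We glue them so that consecutive blocks communicate through one variable with three states.

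**Theorem 4.** *There is a constant $c_1>0$ with the following property. Let $\kappa=\min(k,m)$ satisfy $c_1\kappa>1$, and let $\eta>0$. There exist a positive tree-shaped BN $P$ with a JT of size $k$, soft evidences on $m$ binary leaves, and a BN $T$ on the same graph that satisfies the evidences, such that*
$$\delta(P,T)\le 2(c_1\kappa)^{-m/2}\qquad\text{and}\qquad\delta(P,Q^*)\ge2-\eta. \tag{2}$$

### 3.3. *Scope of the constructions*

These bounds are not peculiar to I-divergence. Fix the evidences, and consider any update rule defined on the priors that dominate some member of $\mathbf S$. Suppose that it is continuous in the prior and returns a member of $\mathbf S$ dominated by the prior. Then Theorems 3 and 4 hold for that rule too. Indeed, their proofs use IPFP only through Lemma A-1, whose conclusion is immediate for such a rule.

The CPTs in Theorem 4 are nearly deterministic, and (2) cannot hold otherwise. Let $p_{\min}=\min_xP(x)$. Where $T>P$ we have $T\ln(T/P)\le(T-P)(1+\ln(1/p_{\min}))$. Pinsker's inequality then gives a square-root bound of the kind found in Ref. 11:
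$$\delta(P,Q^*)^2\le 2I(T\|P)\le\delta(P,T)\,\bigl(1+\ln(1/p_{\min})\bigr).$$

## 4. Upper Bounds

### 4.1. *Reduction to least squares*

For positive $P$ and a function $f$, let $w_0,\dots,w_d$ minimize $E_P(f-\sum_i w_iF_i)^2$. Let $\Lambda(P)$ be the largest value of $|w_i|$ over $1\le i\le d$ and all $f$ with $|f|\le1$. For $\theta\in\mathbb R^d$ define
$$P_\theta(x)\propto P(x)\exp\Bigl(\sum_{i=1}^d\theta_iF_i(x)\Bigr).$$
This is $P$ updated by virtual evidences, and it factorizes over the same JT.

**Theorem 5.** *If $P$ is positive and $\Lambda(P_\theta)\le\Lambda$ for all $\theta$, then*
$$\delta(P,Q^*)\le\Lambda\sum_{i=1}^d|r_i-E_PF_i|\le\frac{d\Lambda}{2}\,\delta_{\min}. \tag{3}$$

### 4.2. *General junction trees*

The classical bound on $\Lambda$ uses determinants of matrices whose rows are instantiations of $(F_0,\dots,F_d)$. For single-variable evidences in a positive network every instantiation occurs, so this bound cannot see the graph.

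We instead cut the JT into pieces with $O(k)$ indicators each, and add one unknown for each state of each separator between pieces. This at most doubles the number of unknowns. The new determinants involve conditional expectations, which have low rank across every separator. Using that fact at all scales, in the manner of hierarchical matrices [6], replaces $d$ by $k$ in Hadamard's bound.

**Theorem 6.** *Let $P$ be a positive distribution that factorizes over a JT of size $k$. Let $F_1,\dots,F_d$ be $\{0,1\}$-valued functions, each depending on a single clique, such that $1,F_1,\dots,F_d$ are linearly independent. Then*
$$\Lambda(P)\le\bigl(2\cdot3^{12}\min(k,d)\bigr)^{d/2}.$$

Theorems 4, 5 and 6 give the main result.

**Theorem 7.** *There are absolute constants $c_1,c_2>0$ such that, for all $d\ge1$ and $k\ge2$,*
$$\bigl(c_1\min(k,d)\bigr)^{d/2}\le\rho(d,k)\le\bigl(c_2\min(k,d)\bigr)^{d/2}. \tag{4}$$
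*Over positive binary BNs of treewidth at most $t$ with $m$ single-variable evidences, the supremum of the factor is $2^{\frac m2\min(t,\log_2m)\pm O(m)}$.*

### 4.3. *Binary trees*

The treewidth in Theorem 3 cannot be lowered.

**Theorem 8.** *For a positive binary BN in which each variable has at most one parent, and evidences on $m$ single variables, the approximation factor is at most $4m^2$.*

## 5. Conclusions

With several soft evidences, IPFP can move almost all of the probability mass when an exponentially small change would satisfy them. The best guarantee valid for all positive CPTs is given by (4). It is governed by the JT table size, the same quantity that governs the cost of inference, until that size reaches the number of constraints. The bounds concern the limit of IPFP, so they apply to every algorithm that computes it, including those of Refs. 9 and 13.

We have not optimized $c_1$ and $c_2$, and they are far apart. The exact exponential rate at treewidth two remains open, as does the exact polynomial order for binary trees.

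## Appendix

**Lemma A-1.** *Suppose that a BN $P_0$ dominates some member of $\mathbf S$, and that every such member is at distance at least $\gamma$ from $P_0$. Obtain $P_\varepsilon$ by mixing each CPT row with the uniform distribution, giving the latter weight $\varepsilon$. Let $Q^*_\varepsilon$ be the I-projection of $P_\varepsilon$. Then, as $\varepsilon\to0$, we have $P_\varepsilon\to P_0$ and $\liminf\delta(P_\varepsilon,Q^*_\varepsilon)\ge\gamma$.*

*Proof.* The first claim is clear. Fix $Q\in\mathbf S$ dominated by $P_0$. Then $I(Q^*_\varepsilon\|P_\varepsilon)\le I(Q\|P_\varepsilon)$, which stays bounded. Entropies are bounded on a finite set, so $Q^*_\varepsilon(x)\ln(1/P_\varepsilon(x))$ is bounded for each $x$. Hence $Q^*_\varepsilon(x)\to0$ whenever $P_0(x)=0$. Every limit point of $Q^*_\varepsilon$ is thus a member of $\mathbf S$ dominated by $P_0$. □

**Proof of Theorem 3.**

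Take Example 2 with $\ell=\lfloor(m-1)/2\rfloor$. If $m$ is even, add an independent fair bit with the evidence that it is fair. Apply Lemma A-1 with $\gamma=1$. The distance from $P_\varepsilon$ to $\mathbf S$ is at most $2^{-\ell}+o(1)$, and the claim follows. □

**Proof of Theorem 4.**

Put $c_1=c_0/56$, so that $k>56$. Let $n=\min(m,\lfloor k/3\rfloor-3)$, which is at least $\kappa/14$. Split $\{1,\dots,m\}$ into $q=\lceil m/n\rceil$ consecutive blocks whose sizes differ by at most one. These sizes lie between $n/4$ and $n$. Write block $b$ as $\{t_{b-1}+1,\dots,t_b\}$, with $t_0=0$.

*(1) A flat simplex.* For each block take a matrix $H_b$ of that order from Theorem 2. Permute its rows and columns so that the large entry $K_b$ of $H_b^{-1}$ is in the last row and first column. Form the block diagonal matrix of the $H_b$, and insert a 1 at position $(t_b+1,t_b)$ for each $b<q$. The resulting matrix $H$ is block triangular and invertible.

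Let $a_1,\dots,a_m$ be the rows of $H$, let $a_0=0$, and let $a_{m+1}=(0,\dots,0,1)$. The points $a_0,\dots,a_m$ are affinely independent.

Solving $Hv=(1,0,\dots,0)^\top$ block by block gives $v_{t_1}=K_1$ and $v_{t_b}=-K_bv_{t_{b-1}}$. Therefore
$$K:=|v_m|=\prod_b|K_b|\ge(c_0n/4)^{m/2}\ge(c_1\kappa)^{m/2}>1.$$
Write $a_{m+1}=\sum_{j=0}^m\lambda_ja_j$ with $\sum_j\lambda_j=1$. Taking inner products with $v$ gives $\lambda_1=v_m$. Let $\lambda^+$ and $\lambda^-$ be the positive and negative parts of $\lambda$, with total masses $s+1$ and $s$. Then $s+1\ge K$, and in particular $s>0$.

*(2) Three distributions.* On $\{0,\dots,m+1\}$ define
$$\pi=\frac{\lambda^-}{s},\qquad \tau=\frac{\lambda^-+\mathbf 1_{\{m+1\}}}{s+1},\qquad \omega=\frac{\lambda^+}{s+1}.$$
The mean of $a_J$ is the same for $J\sim\tau$ and for $J\sim\omega$. Also $\delta(\pi,\omega)=2$ and $\delta(\pi,\tau)=2/(s+1)$.

Mix each of the three with the uniform distribution on $\{0,\dots,m\}$, giving the latter a weight $\beta$ with $0<\beta<\min(1,\eta/2)$. Call the results $\pi',\tau',\omega'$. The two means still agree, $\pi'$ has support $\{0,\dots,m\}$, and
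$$\delta(\pi',\omega')>2-\eta,\qquad\delta(\pi',\tau')<2/K. \tag{A-1}$$

*(3) The network.* Let $[J]_u^{u'}$ be the point of the interval $[u,u']$ nearest to $J$. Define
$$Z_b=[J]_{t_{b-1}}^{t_b+2}\quad(b\le q),\qquad U_b=[J]_{t_b}^{t_b+2}\quad(b<q),\qquad X_i=(a_J)_i .$$
For every law of $J$, the sequence $Z_1,U_1,Z_2,\dots,Z_q$ is a Markov chain. To see this, note that both endpoints of the intervals are nondecreasing along the sequence. If a variable equals its left endpoint, all later variables are determined. If it equals its right endpoint, all earlier variables are determined. Otherwise $J$ itself is determined. In each case the past and future are conditionally independent.

For $i$ in block $b$, we have $X_i=0$ unless $t_{b-1}<J\le t_b+1$. So $X_i$ is a function of $Z_b$, and we attach it as a child of $Z_b$. Every law of $J$ now gives a BN on the same tree, with variables $Z_b,U_b,X_i$. The edges of this tree are the cliques of a JT of size $3(n+3)\le k$. The variables $Z_b$ together determine $J$, so total variation distances are preserved.

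Let $P_0$ and $T$ be the networks given by $\pi'$ and $\tau'$, and take the evidences $R(X_i)=T(X_i)$. A member of $\mathbf S$ dominated by $P_0$ corresponds to a law on $\{0,\dots,m\}$ with the prescribed mean of $a_J$. By affine independence, $\omega'$ is the only such law. Lemma A-1 and (A-1) give (2) with $P=P_\varepsilon$ for small $\varepsilon$. □

**Proof of Theorem 5.**

Write $F=(F_1,\dots,F_d)$ and $p=E_PF$. We use a standard fact on minimal exponential families (Ref. 14, Sec. 3). The map $\theta\mapsto E_{P_\theta}F$ is a diffeomorphism from $\mathbb R^d$ onto the interior of the convex hull of the values of $F$, and its derivative is the covariance matrix $\Sigma_\theta$ of $F$.

The point $p$ is interior and $r$ lies in the hull. So for $0\le t<1$ there is a smooth curve $Q_t=P_{\theta(t)}$ with $Q_0=P$ and $E_{Q_t}F=p+t(r-p)$. For $|f|\le1$,
$$\frac{d}{dt}E_{Q_t}f=\operatorname{Cov}_{Q_t}(f,F)\,\Sigma_{\theta(t)}^{-1}(r-p)=\sum_{i=1}^dw_i(r_i-p_i),$$
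where $w$ is the least squares fit of $f$ under $Q_t$. Integrating and maximizing over $f$ gives $\delta(P,Q_t)\le\Lambda\sum_i|r_i-p_i|$.

Every $Q$ with $E_QF=E_{Q_t}F$ satisfies $I(Q\|P)=I(Q\|Q_t)+I(Q_t\|P)$. Taking $Q=(1-t)P+tQ^*$ and using convexity gives $I(Q_t\|P)\le I(Q^*\|P)$. Every limit point of $Q_t$ as $t\to1$ lies in $\mathbf S$, so it equals $Q^*$ by uniqueness. This proves the first inequality in (3). The second holds because $|r_i-p_i|\le\delta(P,T)/2$ for every $T\in\mathbf S$. □

The next lemma is a standard kind of tree partition.

**Lemma A-2.** *Let a tree of maximum degree at most 3 have node weights in $[0,L]$ with sum $d$. One can delete at most $3d/L$ edges so that each component has weight at most $3L$ and meets at most three deleted edges.*

*Proof.* Root the tree at a leaf. Working upwards, delete the edge above a node whenever the component hanging from that node has weight greater than $L$. This deletes $t\le d/L$ edges. Each node has at most two children, so every component has weight at most $3L$.

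Suppose a component meets $s\ge4$ deleted edges, and regard them as pendant edges of that component. The smallest subtree containing them has two nodes of degree 3. Delete an edge on the path between these nodes. The two new components meet $s_1+1$ and $s_2+1$ deleted edges, where $s_1+s_2=s$ and $s_1,s_2\ge2$. So the sum of $\max(s-3,0)$ over all components falls by one. This sum starts at no more than $2t$, and hence at most $2t$ further deletions suffice. □

**Proof of Theorem 6.**

Fix $i\in\{1,\dots,d\}$ and $f$ with $|f|\le1$. Expectations are under $P$. Let $G=(E\,F_jF_{j'})_{0\le j,j'\le d}$, and obtain $G'$ by replacing column $i$ with $(E\,F_jf)_j$. By Cramer's rule, $w_i=\det G'/\det G$.

*(1) The classical estimate* [2]. Let $Z$ be an integer matrix of full column rank, $Z'$ a real matrix of the same shape, and $D$ a positive diagonal matrix. Let $\Gamma$ range over the sets of rows that give square submatrices, and let $D_\Gamma$ be the product of the corresponding diagonal entries. The Cauchy–Binet formula and the inequality $|\det Z_\Gamma|\le(\det Z_\Gamma)^2$ give
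$$\frac{|\det Z^\top DZ'|}{\det Z^\top DZ}=\frac{\bigl|\sum_\Gamma D_\Gamma\det Z_\Gamma\det Z'_\Gamma\bigr|}{\sum_\Gamma D_\Gamma(\det Z_\Gamma)^2}\le\max_\Gamma|\det Z'_\Gamma|. \tag{A-2}$$

Take $Z=(F_j(x))_{x,j}$ and $D=\operatorname{diag}P(x)$, and let $Z'$ be $Z$ with $f$ in column $i$. Hadamard's inequality yields $|w_i|\le(d+1)^{(d+1)/2}\le(4d)^{d/2}$. This settles the case $k\ge d$. From now on $k<d$, and we make a different choice of $Z,Z',D$.

*(2) Cutting the JT.* By replacing each clique with a path of copies of itself, we may assume that the JT has maximum degree at most 3. We may also assume that $F_1,\dots,F_d$ are assigned to distinct cliques that determine them.

Give these cliques weight 1 and the others weight 0, and apply Lemma A-2 with $L=4k$. The components, which we call *pieces*, form a tree $\mathcal T$ of maximum degree at most 3. It has at most $3d/(4k)$ edges, and each piece carries at most $12k$ indicators. The total number $N$ of instantiations of the separators of $\mathcal T$ is at most $3d/4$. Hence
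$$n:=N+d+1\le2d.$$
Root $\mathcal T$ and assign $F_0$ to the root. Let $V_b$ be the set of variables of piece $b$. If $b$ is not the root, let $S_b$ be the separator above it.

Define three matrices whose rows are indexed by pairs $(b,x)$.

- $A$ has columns $j=0,\dots,d$. Its entry is $F_j(x)$ if $F_j$ is assigned to $b$, and 0 otherwise.
- $B$ has $N$ columns $(e,s)$, where $e$ is an edge of $\mathcal T$ and $s$ is an instantiation of $S_e$. If $x$ agrees with $s$, its entry is $+1$ when $b$ is the upper end of $e$ and $-1$ when $b$ is the lower end. All other entries are 0.
- $M$ has columns $j=0,\dots,d$. Its entry is $E[F_j\mid V_b](x)$ for $j\ne i$, and $E[f\mid V_b](x)$ for $j=i$.

Put $Z=[B\ A]$ and $Z'=[B\ M]$, and let $D$ give row $(b,x)$ the weight $P(x)$.

Summing over $b$ with $x$ fixed sends each column of $B$ to 0, and column $j$ of $A$ to $F_j(x)$. So $B\varphi+Av=0$ forces $v=0$. It then forces $\varphi=0$, by induction from the leaves of $\mathcal T$. Thus the integer matrix $Z$ has full column rank.

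Row $(b,x)$ of $Z$ depends on $x$ only through $V_b$, so the conditioning in $M$ may be dropped when computing $Z^\top DM$. The same summation then gives $B^\top DM=0$ and $A^\top DM=G'$. Consequently
$$\det Z^\top DZ'=\det(B^\top DB)\det G'. \tag{A-3}$$

*(3) The denominator.* By the Schur complement formula,
$$\det Z^\top DZ=\det(B^\top DB)\det G_0, \tag{A-4}$$
where $G_0$ is positive definite and $v^\top G_0v=\min_\varphi(Av+B\varphi)^\top D(Av+B\varphi)$.

We claim that $v^\top G_0v\le v^\top Gv$ for all $v$. Let $h=\sum_jv_jF_j$, and let $h_b$ be the sum of the terms assigned to $b$ and its descendants. On the edge above $b$ choose $\varphi=E[h_b\mid S_b]$. For a child $c$ of $b$, the Markov property gives $E[h_c\mid V_b]=E[h_c\mid S_c]$. So the part of $Av+B\varphi$ belonging to $b$ is the function
$$\Delta_b=E[h_b\mid V_b]-E[h_b\mid S_b],$$
with the second term omitted at the root. These functions sum to $h$.

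If $b$ is not the root, the Markov property shows that $\Delta_b$ has conditional mean zero given the variables of all pieces outside the subtree of $b$. Of any two distinct pieces, one lies outside the subtree of the other. Hence the $\Delta_b$ are orthogonal, and $\sum_bE\Delta_b^2=Eh^2=v^\top Gv$. This proves the claim.

It follows that $\det G_0\le\det G$. Combining this with (A-2), (A-3) and (A-4),
$$|w_i|\le\max_\Gamma\bigl|\det[B\ M]_\Gamma\bigr|. \tag{A-5}$$

*(4) The determinants.* Fix $\Gamma$, and let $W=[\sqrt k\,B\ \ M]_\Gamma$ have singular values $\sigma_1\ge\dots\ge\sigma_n$. Fix $l\in\{1,\dots,n\}$ and put $L=12kn/l\ge12k$. Apply Lemma A-2 to $\mathcal T$, weighting each piece by the number of $F_1,\dots,F_d$ assigned to it. This deletes at most $3d/L$ edges. Call the components *clusters*.

Write $W=W_1+W_2$ as follows. The matrix $W_2$ keeps the entries of $M$ in row $(b,x)$ and column $j\notin\{0,i\}$ for which $b$ and the piece of $F_j$ lie in different clusters. It is zero elsewhere.

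A row of $B$ has at most three nonzero entries, and the entries of $M$ lie in $[-1,1]$. So each row of $W_1$ has squared length at most $3k+2+3L\le4L$, and the Frobenius norm satisfies $\|W_1\|_F^2\le4Ln$.

Now take a cluster and a deleted edge $e$ that meets it. For $b$ in the cluster and $F_j$ assigned to the other side of $e$, the Markov property gives
$$E[F_j\mid V_b]=\sum_sP(S_e=s\mid V_b)\,E[F_j\mid S_e=s].$$
These entries form a submatrix of rank at most $k$. The entries kept in $W_2$ are partitioned into such submatrices, two for each deleted edge. Therefore
$$\operatorname{rank}W_2\le 6kd/L\le l/2.$$

By the Eckart–Young theorem, the sum of $\sigma_j^2$ over $j>\operatorname{rank}W_2$ is at most $\|W_1\|_F^2$. Thus $(l/2)\sigma_l^2\le4Ln$, that is,
$$\sigma_l\le\sqrt{96k}\;\frac nl .$$
Multiply over $l$. Since $n^n/n!\le\exp(n)$ and $\sqrt{96}\exp(1)<27$, we get $|\det W|\le27^nk^{n/2}$. Removing the factor $\sqrt k$ from the $N$ columns of $B$, we obtain from (A-5)
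$$|w_i|\le27^nk^{(n-N)/2}\le3^{6d}k^{(d+1)/2}\le(2\cdot3^{12}k)^{d/2},$$
where the last step uses $k<d\le2^d$. □

**Proof of Theorem 7.**

Theorem 6 applies to every $P_\theta$. Since $d/2\le2^{d/2}$, Theorem 5 gives the upper bound in (4) with $c_2=4\cdot3^{12}$. If $c_1\min(k,d)\le1$, the lower bound follows from $\rho\ge1$. Otherwise let $\eta\to0$ in Theorem 4.

A binary BN of treewidth at most $t$ has a JT of size $2^{t+1}$, which gives the upper bound in the second statement. For the lower bound, use the construction of Theorem 4 with $k=\lfloor2^{t+1}/3\rfloor$. Before applying Lemma A-1, encode each $Z_b$ and $U_b$ in bits. Each bit has as parents the earlier bits of its own variable and all bits of the parent variable. The cliques now have at most $8(n+3)\le2^{t+1}$ instantiations, so the treewidth is at most $t$. Distances are unchanged. When $c_1\min(k,m)\le1$, the trivial bound 1 again suffices. □

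**Proof of Theorem 8.**

Every $P_\theta$ is positive and factorizes over the edges of a tree of binary variables. By Theorem 5, it suffices to show that $\Lambda\le8m$ for any such distribution.

Replacing $f$ by its conditional expectation given the evidence variables does not change its fit. We may then repeatedly sum out non-evidence variables of degree at most two. This leaves a distribution on a tree with at most $2m$ nodes.

Root this tree. A parent is binary, so
$$\xi_v:=X_v-E[X_v\mid X_{\mathrm{pa}(v)}]=X_v-a_vX_{\mathrm{pa}(v)}-b_v$$
with $|a_v|\le1$. At the root put $\xi_v=X_v-EX_v$. By relabelling states from the root downwards we may assume that all $a_v\ge0$. This affects only the signs of $w_1,\dots,w_m$.

The $\xi_v$ are orthogonal and have mean zero. Together with 1 they span the affine functions. Also $E|\xi_v|=2E\xi_v^2$, because $X_v$ is a Bernoulli variable given its parent. The fit of $f$ on *all* variables is therefore $Ef+\sum_v\gamma_v\xi_v$ with $|\gamma_v|\le2$. It equals a constant plus $\sum_vu_vX_v$, where $\sum_v|u_v|\le8m$.

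Projecting this fit onto the evidence variables gives $w_i=\sum_vu_v\beta_{vi}$, where $\beta_{vi}$ is the coefficient of $X_i$ in the fit of $X_v$. It remains to show that $0\le\beta_{vi}\le1$. This is clear when $X_v$ is an evidence variable.

The inverse covariance matrix of all the variables is $\Omega=\sum_vz_vz_v^\top/E\xi_v^2$, where $z_v$ is the coefficient vector of $\xi_v$. Its off-diagonal entries are nonpositive. A positive definite matrix with this sign pattern has an entrywise nonnegative inverse. Hence all covariances are nonnegative. Writing $O$ for the evidence variables and $H$ for the others, we also get $(\beta_{vi})_{v\in H,\,i\in O}=-\Omega_{HH}^{-1}\Omega_{HO}\ge0$. The normal equations now give
$$\beta_{vi}\operatorname{Var}X_i\le\sum_{j\in O}\beta_{vj}\operatorname{Cov}(X_j,X_i)=\operatorname{Cov}(X_v,X_i)\le\operatorname{Var}X_i .$$
The last step holds because $\operatorname{Cov}(X_v,X_i)/\operatorname{Var}X_i$ is a difference of two conditional probabilities. □
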